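# Coefficientwise Degrees of Freedom Control Penalized Spline Fits of Varying-Coefficient Models, Uniformly in the Design

Claude

*Autonomous unpublished manuscript*

*A penalized least squares spline fit of a varying-coefficient model has one smoothing parameter per coefficient, and is usually summarized by the degrees of freedom of each coefficient. This article asks whether two fits with nearly equal degrees of freedom must be nearly equal, however collinear the covariates are. For every design on which the estimator is defined, the trace-norm distance between two hat matrices is at most the sum of the absolute differences in degrees of freedom. For the two other classical definitions of degrees of freedom, the same bound holds for the squared Frobenius distance. The constant one is best possible. For nonrandom smoothing parameters, a related bound, with a factor for the roughness of the true coefficients, compares all the fitted curves in units of their Bayesian standard errors. We also find the attainable degrees of freedom, and reach any attainable target to a given accuracy in a number of line searches that does not depend on the collinearity.*

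**Keywords** Collinearity; Effective degrees of freedom; Multiple smoothing parameters; Penalized spline; Varying-coefficient models.

**Mathematics Subject Classification** 62G08; 62J07; 15A45.

## 1. Introduction

A varying-coefficient model (VCM) relates a response $Y$ to covariates $X\in\mathbb R^p$ and a scalar index $t$ through

$$Y=X^T\beta(t)+\epsilon,\tag{1.1}$$

where $\beta=(\beta_1,\dots,\beta_p)^T$ is unknown and the error has mean zero and variance $\sigma^2>0$ (Hastie and Tibshirani, 1993).

The coefficient functions often need different amounts of smoothing. Fan and Zhang (1999) proposed a two-step local method for this reason, and van de Geer and Muro (2014) studied the same issue in additive models. Lu, Zhang and Zhu (2008) used penalized splines with a separate parameter $\lambda_r$ for each $\beta_r$. They argued that this lets every coefficient have its own degree of smoothness. Since $\lambda_r$ has no interpretable scale, that degree of smoothness is normally reported as the degrees of freedom of the $r$th term (Ruppert et al., 2003; Wood, 2017). We ask how much these $p$ numbers say about the estimator. *If two choices of smoothing parameters give each coefficient almost the same degrees of freedom, must they give almost the same fit?*

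For $p=1$ the question is easy, because the hat matrices commute and are ordered. For $p\ge2$ neither property holds in general, and correlated coefficients exchange degrees of freedom. Continuity in $\lambda$ does not settle the matter, since the smoothing parameters can change by an arbitrarily large factor while the degrees of freedom hardly move.

The closest statistical work is that of Cui et al. (2010). They partitioned the usual degrees of freedom of a mixed model, and showed that the parts are monotone in the variance ratios and in one-to-one correspondence with them. For that definition, the range of the correspondence follows from the scaling theory of Barthe (1998) and Gurvits and Samorodnitsky (2002). We claim none of these facts as new. In scaling theory, Hamilton and Moitra (2019) bound the displacement of a frame by the error in its marginals, with a factor that grows with the dimension. We know of no earlier bound on the distance between two smoothers in terms of their coefficientwise degrees of freedom. Here such bounds are proved with constant one, for any sample size, number of covariates, knots and collinearity. We also treat the variance and error degrees of freedom of Buja et al. (1989), for which the monotonicity just mentioned is false.

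Section 2 defines the estimator and its degrees of freedom, and Sec. 3 states the main results. Section 4 computes smoothing parameters from prescribed degrees of freedom. Section 5 gives exact examples, and the Appendix contains the proofs.

## 2. Penalized Spline Estimation and Degrees of Freedom

Consider first a single smoother with symmetric hat matrix $A$. Its usual, variance and error degrees of freedom are $\operatorname{tr}\varphi(A)$, with $\varphi$ equal to

$$\varphi_1(a)=a,\qquad \varphi_2(a)=a^2,\qquad \varphi_3(a)=2a-a^2,$$

respectively. More generally, call $\varphi\in C^2[0,1]$ *admissible* if $\varphi(0)=0$, $\varphi(1)=1$ and $\varphi'>0$ on $(0,1)$.

Now take $n$ observations from (1.1), with uncorrelated errors, and regard the design as fixed. From here on $Y$ is the response vector. Represent the $r$th coefficient as $B_r(t)^Tc_r$, where $B_r$ is a vector of $N_r$ B-splines. Let $G_r$ have rows $x_{ir}B_r(t_i)^T$, and put $G=(G_1,\dots,G_p)$ and $\theta=(c_1^T,\dots,c_p^T)^T$. Let $c_r^TQ_rc_r$ be the sum of squared $l$th differences of $c_r$, where $1\le l<N_r$ (Eilers and Marx, 1996). For $\lambda\in(0,\infty)^p$, the estimator minimizes

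$$\|Y-G\theta\|^2+\theta^TS_\lambda\theta,\qquad S_\lambda=\operatorname{diag}(\lambda_1Q_1,\dots,\lambda_pQ_p).\tag{2.1}$$

With $H_\lambda=G^TG+S_\lambda$, the estimator, its hat matrix and its Bayesian covariance matrix (Wahba, 1983) are

$$\hat\theta_\lambda=H_\lambda^{-1}G^TY,\qquad A_\lambda=GH_\lambda^{-1}G^T,\qquad V_\lambda=\sigma^2H_\lambda^{-1}.$$

Write $[\,\cdot\,]_{rr}$ for the $r$th diagonal block. The fitted curve $\hat\beta_r(t;\lambda)$ has Bayesian standard error $s_r(t;\lambda)$, where $s_r^2(t;\lambda)=B_r(t)^T[V_\lambda]_{rr}B_r(t)$.

The matrix $H_\lambda^{-1}G^TG$ is diagonalizable with eigenvalues in $[0,1]$. The degrees of freedom of the $r$th coefficient, beyond its $l$ unpenalized ones, are

$$d_r^\varphi(\lambda)=\operatorname{tr}\big[\varphi(H_\lambda^{-1}G^TG)\big]_{rr}-l .\tag{2.2}$$

Thus $pl+\sum_rd_r^\varphi(\lambda)=\operatorname{tr}\varphi(A_\lambda)$. Two vectors of smoothing parameters will be compared through

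$$\delta_\varphi(\lambda,\mu)=\sum_{r=1}^p|d_r^\varphi(\lambda)-d_r^\varphi(\mu)|.$$

For $\varphi=\varphi_1$ we simply write $d_r$ and $\delta$. The trace and Frobenius norms are $\|\cdot\|_*$ and $\|\cdot\|_F$. Vector inequalities are coordinatewise, and $\preceq$ is the positive semidefinite order.

## 3. Finite-Sample Properties

Let the columns of $U_r$ be a basis of the null space of $Q_r$. Then $G_0=(G_1U_1,\dots,G_pU_p)$ is the unpenalized part of the design. For $J\subset\{1,\dots,p\}$, put

$$\operatorname{rk}(J)=\operatorname{rank}(G_0,\ G_r:r\in J)-\operatorname{rank}(G_0).$$

**Assumption 1.** $G_0$ has rank $pl$, and $\operatorname{rk}(\{r\})\ge1$ for every $r$.

The first condition is equivalent to uniqueness of the minimizer of (2.1). The second only excludes smoothing parameters that have no effect, and inequalities (3.1)–(3.4) do not use it. The matrix $G$ may be rank deficient.

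**Theorem 3.1.** *Under Assumption 1, the following hold for all $\lambda,\mu\in(0,\infty)^p$.*

(a) *For the usual degrees of freedom,*

$$\|A_\lambda-A_\mu\|_*\le\delta(\lambda,\mu).\tag{3.1}$$

*If $d(\lambda)\le d(\mu)$, then $\lambda\ge\mu$, $A_\lambda\preceq A_\mu$, and (3.1) is an equality.*

(b) *For each $\varphi\in\{\varphi_1,\varphi_2,\varphi_3\}$,*

$$\|A_\lambda-A_\mu\|_F^2\le\delta_\varphi(\lambda,\mu).\tag{3.2}$$

*There is no design for which the constant one in (3.1) or (3.2) can be lowered.*

Appendix A contains the proof. The inequalities are algebraic, so they also apply when $\lambda$ and $\mu$ are chosen from the data. For nonrandom parameters, (3.2) says that the differences of the fitted values have total variance at most $\sigma^2\delta_\varphi(\lambda,\mu)$.

Under collinearity, close fitted values need not come from close coefficient functions. The next result concerns the coefficient functions themselves. Let $\theta_0$ be any solution of $G^TG\theta_0=G^TE(Y)$. If the $\beta_r$ lie in the spline spaces, their true coefficient vector is such a solution.

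**Theorem 3.2.** *Suppose that Assumption 1 holds and that $\lambda,\mu$ are nonrandom. Put $\nu_r=\max(\lambda_r,\mu_r)$, $w_r=1-\min(\lambda_r,\mu_r)/\nu_r$ and $\tau=\max\{1,\theta_0^TS_\nu\theta_0/\sigma^2\}$. Then*

$$E\big\{(\hat\theta_\lambda-\hat\theta_\mu)^T(V_\lambda+V_\mu)^{-1}(\hat\theta_\lambda-\hat\theta_\mu)\big\}\le\tau\sum_{r=1}^pw_r|d_r(\lambda)-d_r(\mu)|.\tag{3.3}$$

*In particular,*

$$E\,\sup_{r,t}\frac{\{\hat\beta_r(t;\lambda)-\hat\beta_r(t;\mu)\}^2}{s_r^2(t;\lambda)+s_r^2(t;\mu)}\le\tau\,\delta(\lambda,\mu).\tag{3.4}$$

This is proved in Appendix B. The left sides include bias as well as variance. Some factor like $\tau$ is therefore needed, because the difference of the biases is linear in $\theta_0$.

We next ask which degrees of freedom can be prescribed. The answer does not depend on the definition.

**Theorem 3.3.** *Under Assumption 1, for every admissible $\varphi$, the map $\lambda\mapsto d^\varphi(\lambda)$ is a $C^1$ diffeomorphism from $(0,\infty)^p$ onto*

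$$\mathcal P=\Big\{d\in(0,\infty)^p:\ \sum_{r\in J}d_r<\operatorname{rk}(J)\ \text{ for every nonempty }J\Big\}.$$

The definitions do differ in another respect. With $\varphi_1$, smoothing one coefficient more never lowers the degrees of freedom of another. Only averages of rescaled versions of $\varphi_1$ share this property.

**Theorem 3.4.** *For an admissible $\varphi$, the following are equivalent.*

(i) *For all $p$, all spline bases and all designs satisfying Assumption 1, $d_r^\varphi$ is nondecreasing in $\lambda_s$ whenever $s\ne r$.*

(ii) *There is a probability measure $\omega$ on $(0,\infty)$ such that*

$$\varphi(a)=\int\frac{a}{a+c(1-a)}\,\omega(dc).$$

*In that case $d^\varphi(\lambda)=\int d(c\lambda)\,\omega(dc)$.*

Appendix C proves Theorems 3.3 and 3.4. Example 5.1 shows that $\varphi_2$ and $\varphi_3$ fail (i), so (3.2) does not rest on that property.

Finally, the structure of the VCM allows the smoothing parameters themselves to be recovered stably, provided that the basis is large enough.

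**Assumption 2.** All $N_r$ equal $N$, and $\Sigma\otimes I_N\preceq G^TG\preceq\kappa\,\Sigma\otimes I_N$ for some positive definite $p\times p$ matrix $\Sigma$ and some $\kappa\ge1$.

The matrix $\Sigma$ may be arbitrarily close to singular. For instance, take an i.i.d. design with a fixed common basis $B$ on equally spaced knots. Let $X$ be independent of $t$ with $E(XX^T)$ finite and nonsingular, and let the density of $t$ be bounded away from zero and infinity. Then $G^TG/n\to E(XX^T)\otimes E\{B(t)B(t)^T\}$ almost surely. Hence Assumption 2 holds for all large $n$, with $\kappa$ depending only on the spline degree and the density bounds.

**Theorem 3.5.** *Suppose that Assumption 2 holds, and that $\sum_rd_r(\lambda)$ and $\sum_rd_r(\mu)$ are at most $(1-\varepsilon)(N-l)$, where $0<\varepsilon<1$. Then*

$$\frac12\max_r\Big|\log\frac{d_r(\lambda)}{d_r(\mu)}\Big|\le\max_r\Big|\log\frac{\lambda_r}{\mu_r}\Big|\le\frac{C_l\kappa^2}{\varepsilon}\max_r\Big|\log\frac{d_r(\lambda)}{d_r(\mu)}\Big|,$$

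*where $C_l$ depends only on $l$.*

See Appendix D for the proof. Since $w_r\le|\log(\lambda_r/\mu_r)|$, the bound (3.3) is then of second order in the change of the degrees of freedom.

**Remark 3.1.** Inequality (3.1) can be reversed when the collinearity is bounded. Suppose that $G$ has full column rank and that, for all $\theta$,

$$\kappa_1\sum_r\|G_rc_r\|^2\le\|G\theta\|^2\le\kappa_2\sum_r\|G_rc_r\|^2$$

with $\kappa_1>0$. Let $T$ multiply block $r$ by the sign of $d_r(\lambda)-d_r(\mu)$, and let $G^+=(G^TG)^{-1}G^T$. Then $\delta(\lambda,\mu)=\operatorname{tr}\{GTG^+(A_\lambda-A_\mu)\}$, and $GTG^+$ has operator norm at most $(\kappa_2/\kappa_1)^{1/2}$. Therefore

$$\delta(\lambda,\mu)\le(\kappa_2/\kappa_1)^{1/2}\|A_\lambda-A_\mu\|_*.$$

The simulation of Lu et al. (2008) has two covariates with correlation $2^{-1/2}$. With a fixed common basis, the factor then tends to $1+\sqrt2$ as $n\to\infty$.

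**Remark 3.2.** Lu et al. (2008) note the cost of a grid search over $\lambda$. To approximate the hat matrices, a grid whose size is independent of the design suffices. Divide $\{d\ge0:\sum_r d_r\le D\}$ into cubes of side $\varepsilon/p$, and choose one $\lambda$ for each cube that is attained. By (3.1), every hat matrix with $\sum_rd_r\le D$ is within trace-norm distance $\varepsilon$ of one of at most $\binom{\lfloor pD/\varepsilon\rfloor+p}{p}\le\{e(1+D/\varepsilon)\}^p$ chosen ones.

## 4. Computation of Smoothing Parameters

Fix $\varphi\in\{\varphi_1,\varphi_2,\varphi_3\}$ and a target $d^*\in\mathcal P$. By Theorem 3.3 there is exactly one $\lambda^*$ with $d^\varphi(\lambda^*)=d^*$. When $G$ has full column rank, as it eventually does in the setting of Lu et al. (2008), $\mathcal P$ is the box $\prod_r(0,N_r-l)$. The $p$ targets can then be chosen independently.

The Jacobian of $d^\varphi$ can be nearly singular, so we avoid inverting it. The algorithm below adapts the largest-gap rule of Linial et al. (2000), which Dadush and Ramachandran (2024) used for frame scaling. Our version moves parameters in both directions at once. This permits cross effects of either sign, as $\varphi_2$ and $\varphi_3$ require.

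1. Choose any $\lambda\in(0,\infty)^p$ and a tolerance $\varepsilon\in(0,1)$.
2. Compute $e=d^\varphi(\lambda)-d^*$. While $\sum_r|e_r|>\varepsilon$, repeat the following.

   (a) Sort $0,|e_1|,\dots,|e_p|$, and let $(\gamma,\gamma+g)$ be a longest gap between consecutive values.

   (b) Set $z_r=\operatorname{sign}(e_r)$ if $|e_r|>\gamma$, and $z_r=0$ otherwise. Put $\lambda_r(s)=\lambda_r\exp(sz_r)$.

   (c) Find $s>0$ for which $q(s)=z^T\{d^\varphi(\lambda)-d^\varphi(\lambda(s))\}$ lies in $[g/4,3g/4]$.

   (d) Replace $\lambda$ by $\lambda(s)$ and recompute $e$.
3. Return $\lambda$.

**Theorem 4.1.** *Under Assumption 1, $q$ is continuous and strictly increasing, and step (c) always has a solution. The algorithm stops after at most $\lceil3p^3\log(2pn^2/\varepsilon^2)\rceil$ iterations. Its output satisfies $\|A_\lambda-A_{\lambda^*}\|_F^2\le\varepsilon$, and also $\|A_\lambda-A_{\lambda^*}\|_*\le\varepsilon$ if $\varphi=\varphi_1$.*

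Appendix E contains the proof. The theorem counts line searches. Each can be done by doubling and bisection, at a cost that does depend on the design.

## 5. Examples

The following design permits exact calculation. Use a common basis of degree $l$ without interior knots, so that $N_r=l+1$. Given a positive definite matrix $\Sigma$, pair each of $l+1$ distinct values of $t$ with each row of $\Sigma^{1/2}$. Then $G=\Sigma^{1/2}\otimes\mathbf B$ with $\mathbf B$ invertible.

Each coefficient has one penalized parameter. After the unpenalized columns are projected out, these parameters have design matrix $\Sigma^{1/2}\otimes\zeta$, where $\zeta\ne0$ does not depend on $\Sigma$. We rescale the covariates by $1/\|\zeta\|$, so that this matrix has Gram matrix $\Sigma$.

In both examples $p=2$, and $\Sigma$ has unit diagonal and off-diagonal entry $\rho\in(0,1)$. At $\lambda=(s,s)$ the two shrinkage factors are

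$$a=\frac{1+\rho}{1+\rho+s},\qquad b=\frac{1-\rho}{1-\rho+s},$$

and $d_1=d_2=(a+b)/2$.

**Example 5.1.** Formula (A.7) below gives

$$\frac{\partial d_1^\varphi}{\partial\log\lambda_2}=\frac{(a-b)^2}{4}\times\begin{cases}1,&\varphi=\varphi_1,\\ 2(a+b)-1,&\varphi=\varphi_2,\\ 3-2(a+b),&\varphi=\varphi_3.\end{cases}$$

Take $\rho=2^{-1/2}$. At $s=3$ we have $a+b=14/31$, and the derivative is negative for $\varphi_2$. At $s=1/10$ we have $a+b=120/71$, and it is negative for $\varphi_3$.

**Example 5.2.** As $\rho\to1$, $d_r(s,s)\to1/(2+s)$. For small $s$ and $\rho$ close enough to one, the vectors $(s,s)$ and $(s^2,s^2)$ thus give almost the same degrees of freedom. Their ratio $1/s$ is arbitrarily large, although Theorem 3.1 forces the hat matrices to be close.

Now compare $(s,s)$ with $(2s,2s)$, where $s<1$. For $\rho$ near one, Theorem 3.5 applies with $\varepsilon=s/3$ and with $\kappa$ independent of $\rho$ and $s$. The log ratio of the parameters is $\log2$, while that of the degrees of freedom is at most $s/2$. Hence the order $1/\varepsilon$ in Theorem 3.5 cannot be improved.

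## 6. Appendix

### A. Proof of Theorem 3.1

We first remove the unpenalized parameters. Write $c_r=U_r\alpha_r+W_rb_r$, where $W_r^TQ_rW_r=I_{N_r-l}$. Let $\Pi$ be the orthogonal projection onto the column space of $G_0$. Put $Z_r=(I-\Pi)G_rW_r$ and $Z=(Z_1,\dots,Z_p)$, so that $\operatorname{rk}(J)=\operatorname{rank}(Z_r:r\in J)$. Let $P_r$ be the coordinate projection onto $b_r$, and define

$$\Lambda=\sum_r\lambda_rP_r,\qquad M_\lambda=(I+Z\Lambda^{-1}Z^T)^{-1},\qquad C_\lambda=\Lambda^{-1/2}Z^TZ\Lambda^{-1/2},$$

$$F_\lambda=C_\lambda(I+C_\lambda)^{-1}=\Lambda^{-1/2}Z^TM_\lambda Z\Lambda^{-1/2}=I-\Lambda^{1/2}(Z^TZ+\Lambda)^{-1}\Lambda^{1/2}.$$

The change of coordinates acts within each coefficient, so it preserves the block traces in (2.2). In the coordinates $(\alpha,b)$, the $bb$ block of $H_\lambda^{-1}$ is $(Z^TZ+\Lambda)^{-1}$, and $\hat b_\lambda=(Z^TZ+\Lambda)^{-1}Z^TY$. The matrix $H_\lambda^{-1}G^TG=I-H_\lambda^{-1}S_\lambda$ is block triangular, with diagonal blocks $I$ and $\Lambda^{-1/2}F_\lambda\Lambda^{1/2}$. It follows that

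$$A_\lambda=\Pi+I-M_\lambda,\qquad d_r^\varphi(\lambda)=\operatorname{tr}\{P_r\varphi(F_\lambda)\},\qquad d_r(\lambda)=\lambda_r^{-1}\operatorname{tr}(Z_r^TM_\lambda Z_r).\tag{A.1}$$

Since $M_\lambda$ is nondecreasing in $\lambda$,

$$\lambda\le\nu\quad\Longrightarrow\quad A_\nu\preceq A_\lambda,\ \text{ and }\ d_r(\lambda)\le d_r(\nu)\ \text{ whenever }\lambda_r=\nu_r.\tag{A.2}$$

*Part (a).* We compare both vectors with their coordinatewise maximum $\nu$. This device is familiar for order-preserving maps (Crandall and Tartar, 1980), and the inverse monotonicity it yields is a general property of substitutes (Berry et al., 2013).

Let $J=\{r:\lambda_r<\mu_r\}$. Then $\nu_r=\mu_r$ on $J$ and $\nu_r=\lambda_r$ off $J$. By (A.2),

$$d_r(\lambda)-d_r(\nu)\le\begin{cases}d_r(\lambda)-d_r(\mu),&r\in J,\\0,&r\notin J.\end{cases}\tag{A.3}$$

Summing over $r$ gives

$$\|A_\lambda-A_\nu\|_*=\operatorname{tr}(A_\lambda-A_\nu)\le\sum_{r\in J}\{d_r(\lambda)-d_r(\mu)\}.\tag{A.4}$$

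The same holds with $\lambda$ and $\mu$ interchanged, for an index set disjoint from $J$. The triangle inequality gives (3.1).

If $d(\lambda)\le d(\mu)$, then (A.4) forces $M_\lambda=M_\nu$, that is, $\sum_{r\in J}(\lambda_r^{-1}-\mu_r^{-1})Z_rZ_r^T=0$. As every $Z_r$ is nonzero, $J$ is empty. Thus $\lambda\ge\mu$, $A_\lambda\preceq A_\mu$, and both sides of (3.1) equal $\operatorname{tr}(A_\mu-A_\lambda)$.

*Part (b).* The following lemma replaces (A.2). For any index set $J$, put

$$T_J(\lambda)=\sum_{r\in J}d_r^\varphi(\lambda)-\sum_{r\notin J}d_r^\varphi(\lambda).$$

**Lemma A.1.** *Let $\varphi\in\{\varphi_1,\varphi_2,\varphi_3\}$. If $\lambda\le\nu$ and $\lambda_r=\nu_r$ for all $r\notin J$, then*

$$T_J(\lambda)-T_J(\nu)\ge\|A_\lambda-A_\nu\|_F^2.$$

*Proof.* Partition $F_\lambda$ into blocks $F^{11}_\lambda,F^{12}_\lambda,F^{21}_\lambda,F^{22}_\lambda$ according to $J$ and its complement. The traces of the two diagonal blocks of $F_\lambda^2$ contain the same cross term $\|F^{12}_\lambda\|_F^2$. Since $\varphi$ has degree at most two, this term cancels, and

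$$T_J(\lambda)=\operatorname{tr}\varphi(F_\lambda^{11})-\operatorname{tr}\varphi(F_\lambda^{22}).\tag{A.5}$$

We have $M_\lambda\preceq M_\nu$, and the parameters agree off $J$. Hence $F^{22}_\lambda\preceq F^{22}_\nu$. Monotonicity of eigenvalues gives $\operatorname{tr}\varphi(F^{22}_\lambda)\le\operatorname{tr}\varphi(F^{22}_\nu)$.

For the other block, define

$$M_0=\Big(I+\sum_{r\notin J}\lambda_r^{-1}Z_rZ_r^T\Big)^{-1},\qquad L_\lambda=M_0^{1/2}\big(\lambda_r^{-1/2}Z_r:r\in J\big),\qquad \tilde A_\lambda=I-(I+L_\lambda L_\lambda^T)^{-1}.$$

The matrix $M_0$ is the same for $\lambda$ and $\nu$, and $M_\lambda=M_0^{1/2}(I-\tilde A_\lambda)M_0^{1/2}$. Therefore $F^{11}_\lambda=L_\lambda^T(I+L_\lambda L_\lambda^T)^{-1}L_\lambda$, which has the same nonzero eigenvalues as $\tilde A_\lambda$. Also $0\preceq\tilde A_\nu\preceq\tilde A_\lambda\preceq I$. With $\Delta=\tilde A_\lambda-\tilde A_\nu$,

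$$\operatorname{tr}\varphi_2(\tilde A_\lambda)-\operatorname{tr}\varphi_2(\tilde A_\nu)=\|\Delta\|_F^2+2\operatorname{tr}(\tilde A_\nu\Delta)\ge\|\Delta\|_F^2,$$

$$\operatorname{tr}\varphi_3(\tilde A_\lambda)-\operatorname{tr}\varphi_3(\tilde A_\nu)=\|\Delta\|_F^2+2\operatorname{tr}\{(I-\tilde A_\lambda)\Delta\}\ge\|\Delta\|_F^2.$$

Averaging gives the same bound for $\varphi_1$. By (A.5), $T_J(\lambda)-T_J(\nu)\ge\|\Delta\|_F^2$. Finally, $A_\lambda-A_\nu=M_0^{1/2}\Delta M_0^{1/2}$ and $M_0\preceq I$, so $\|A_\lambda-A_\nu\|_F\le\|\Delta\|_F$. ∎

Take $\nu$ and $J$ as in part (a). The matrices $A_\lambda-A_\nu$ and $A_\mu-A_\nu$ are positive semidefinite, so their Frobenius inner product is nonnegative. Apply the lemma to $(J,\lambda,\nu)$ and to $(J^c,\mu,\nu)$. Since $T_{J^c}=-T_J$,

$$\|A_\lambda-A_\mu\|_F^2\le\|A_\lambda-A_\nu\|_F^2+\|A_\mu-A_\nu\|_F^2\le T_J(\lambda)-T_J(\mu)\le\delta_\varphi(\lambda,\mu).$$

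For sharpness, let $\lambda=(s,\dots,s)$, $\mu=(1/s,\dots,1/s)$ and $s\to0$. Then $A_\lambda-A_\mu$ tends to the orthogonal projection onto the column space of $Z$. Both sides of (3.1) and of (3.2) tend to $\operatorname{rank}Z\ge1$. ∎

### B. Proof of Theorem 3.2

Let $\Lambda_0=\sum_r\nu_rP_r$, and put

$$\Omega=I-\Lambda\Lambda_0^{-1},\qquad R=\Lambda_0^{1/2}(Z^TZ+\Lambda)^{-1}\Lambda_0^{1/2},\qquad R_0=I-F_\nu.$$

Then $\Omega=\sum_{r\in J}w_rP_r$, where $J=\{r:\lambda_r<\mu_r\}$. From $R_0^{-1}-R^{-1}=\Omega$ we get $R-R_0=R_0\Omega R$. Moreover, $I-F_\lambda=(I-\Omega)^{1/2}R(I-\Omega)^{1/2}$. These relations give the exact identity

$$\begin{aligned}\sum_{r\in J}w_r\{d_r(\lambda)-d_r(\nu)\}&=\operatorname{tr}(\Omega R_0)-\operatorname{tr}\{\Omega(I-\Omega)R\}\\&=\operatorname{tr}(\Omega^2R)-\operatorname{tr}(\Omega R_0\Omega R)=\operatorname{tr}(\Omega R\Omega F_\nu).\end{aligned}\tag{A.6}$$

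Let $u=\hat\theta_\lambda-\hat\theta_\nu$ and $\xi=\Lambda_0^{1/2}\hat b_\nu$. The normal equations give $H_\lambda u=(S_\nu-S_\lambda)\hat\theta_\nu$. Using the $bb$ block of $H_\lambda^{-1}$, we obtain

$$u^TH_\lambda u=\xi^T\Omega R\Omega\,\xi.$$

Let $b_0$ be the penalized part of $\theta_0$, so that $Z^TE(Y)=Z^TZb_0$. Then $\xi$ has mean $F_\nu\Lambda_0^{1/2}b_0$ and covariance $\sigma^2(F_\nu-F_\nu^2)$. Since $\|\Lambda_0^{1/2}b_0\|^2=\theta_0^TS_\nu\theta_0$,

$$E(\xi\xi^T)\preceq(\theta_0^TS_\nu\theta_0)F_\nu^2+\sigma^2(F_\nu-F_\nu^2)\preceq\tau\sigma^2F_\nu.$$

Combining this with (A.6) and (A.3),

$$E(u^TV_\lambda^{-1}u)\le\tau\sum_{r\in J}w_r\{d_r(\lambda)-d_r(\mu)\}.$$

The corresponding bound holds for $v=\hat\theta_\mu-\hat\theta_\nu$, with the disjoint index set $\{r:\mu_r<\lambda_r\}$.

For any vector $c$, two applications of the Cauchy–Schwarz inequality give

$$\{c^T(u-v)\}^2\le c^T(V_\lambda+V_\mu)c\,\big(u^TV_\lambda^{-1}u+v^TV_\mu^{-1}v\big).$$

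Divide by $c^T(V_\lambda+V_\mu)c$, maximize over $c\ne0$ and take expectations. This proves (3.3). Restricting $c$ to the vectors with $B_r(t)$ in block $r$ and zeros elsewhere gives (3.4). ∎

### C. Proofs of Theorems 3.3 and 3.4

Put $\eta_r=-\log\lambda_r$ and $f(x)=\varphi(x/(1+x))$, so that $d_r^\varphi=\operatorname{tr}\{P_rf(C_\lambda)\}$. Define

$$\psi(x)=\int_0^x\frac{f(y)}y\,dy,\qquad\Psi(\eta)=\operatorname{tr}\psi(C_\lambda).$$

Because $\partial C_\lambda/\partial\eta_r=(P_rC_\lambda+C_\lambda P_r)/2$, we have $\nabla\Psi=d^\varphi$.

Let $x_i$ and $v_i$ be the eigenvalues and orthonormal eigenvectors of $C_\lambda$. Write $f[x,y]$ for the divided difference, with $f[x,x]=f'(x)$. In this eigenbasis, the derivative of the matrix function $f$ multiplies entry $(i,j)$ of an increment by $f[x_i,x_j]$ (Bhatia, 1997, Ch. V). The Hessian $\Gamma$ of $\Psi$ is therefore

$$\Gamma_{rs}=\frac{\partial d_r^\varphi}{\partial\eta_s}=\sum_{i,j}k(x_i,x_j)(v_i^TP_rv_j)(v_i^TP_sv_j),\qquad k(x,y)=\frac{x+y}2f[x,y].\tag{A.7}$$

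*Proof of Theorem 3.3.* For $u\in\mathbb R^p$, put $U=\sum_ru_rP_r$. Then $u^T\Gamma u=\sum_{i,j}k(x_i,x_j)(v_i^TUv_j)^2$, and $k(x,y)>0$ unless $x=y=0$. If the sum vanishes, then $UC_\lambda=0$, and $u=0$ because every $Z_r$ is nonzero. Thus $\Gamma$ is positive definite, and $\nabla\Psi$ is a $C^1$ diffeomorphism onto its image.

To identify the image, expand in principal minors:

$$\det(I+C_\lambda)=\sum_{\mathcal I}\det(Z_{\mathcal I}^TZ_{\mathcal I})\exp\{\eta^Tm(\mathcal I)\}.$$

Here $\mathcal I$ runs over the sets of columns of $Z$, including the empty set, and $m_r(\mathcal I)$ counts the columns taken from $Z_r$. Since $\psi(x)/\log(1+x)\to1$ as $x\to\infty$,

$$h(u):=\lim_{s\to\infty}\frac{\Psi(\eta+su)}s=\max\{u^Tm(\mathcal I):\mathcal I\text{ linearly independent}\}.$$

The greedy argument of Edmonds (1970) shows that $h$ is the support function of the closure $\overline{\mathcal P}$. Indeed, $m(\mathcal I)\in\overline{\mathcal P}$ for every independent $\mathcal I$. Relabel the positive entries of $u$ as $u_1\ge\dots\ge u_j$, and read $u_{j+1}$ as zero. Summation by parts gives

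$$u^Td\le\sum_{i=1}^j(u_i-u_{i+1})\operatorname{rk}(\{1,\dots,i\}),\qquad d\in\overline{\mathcal P}.$$

Equality holds at $d=m(\mathcal I)$ when $\mathcal I$ is built by extending a basis successively through $Z_1,\dots,Z_j$.

Thus $d\in\mathcal P$ exactly when $u^Td<h(u)$ for all $u\ne0$. For such $d$, the convex function $\Psi(\eta)-d^T\eta$ tends to infinity along every ray. It therefore has a minimizer, at which $\nabla\Psi=d$. Conversely, for $u\ne0$,

$$u^T\nabla\Psi(\eta+su)\ \text{ increases strictly to }h(u)\ \text{ as }s\to\infty.\tag{A.8}$$

Hence $\nabla\Psi(\eta)\in\mathcal P$. ∎

*Proof of Theorem 3.4.* Under (ii), $f(x)=\int x(x+c)^{-1}\omega(dc)$. So $d^\varphi(\lambda)=\int d(c\lambda)\,\omega(dc)$, and (i) follows from (A.2).

Now assume (i). Take positive $x_1,\dots,x_p$ and real $z_1,\dots,z_p$ with $\sum z_i=0$ and $\sum|z_i|=1$. The vectors $(|z_i|^{1/2})_i$ and $(\operatorname{sign}(z_i)|z_i|^{1/2})_i$ are orthonormal. Use them as the first two rows of an orthogonal matrix, and call its columns $v_i$. The design of Sec. 5 with $\Sigma=\sum_ix_iv_iv_i^T$ has $C_\lambda=\Sigma$ at $\lambda=(1,\dots,1)$. By (i) and (A.7),

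$$\sum_{i,j}k(x_i,x_j)z_iz_j=\Gamma_{12}\le0.$$

By homogeneity and continuity, this holds for all $x_i\ge0$ whenever $\sum z_i=0$.

The next step is in the spirit of Bhatia and Sano (2009). Put $x_p=0$ and eliminate $z_p$. With $f_0(x)=f(x)/x$, we find that the kernel

$$k(x,y)-k(x,0)-k(0,y)+k(0,0)=xy\,f_0[x,y]$$

is negative semidefinite on $(0,\infty)$. Hence $(1/f_0)[x,y]=-f_0[x,y]/\{f_0(x)f_0(y)\}$ is positive semidefinite.

By Löwner's theorem, a function whose divided-difference matrices are all positive semidefinite is operator monotone. The reciprocal of a positive operator monotone function on $(0,\infty)$ is a Stieltjes function (Schilling et al., 2012, Chs. 7 and 12). This means that

$$f_0(x)=c_0+\int_{[0,\infty)}\frac{\omega(dc)}{x+c}$$

for some $c_0\ge0$ and some positive measure $\omega$. Since $f(x)\to1$ as $x\to\infty$, we have $c_0=0$ and $\omega$ has mass one. Since $f(0+)=0$, $\omega$ has no atom at zero. This is (ii). ∎

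### D. Proof of Theorem 3.5

Assumption 2 implies Assumption 1. Let $\ell=\max_r|\log(\lambda_r/\mu_r)|$. Then $e^{-\ell}M_\mu\preceq M_\lambda\preceq e^\ell M_\mu$, so the left inequality follows from (A.1). The right inequality takes four steps.

*Step 1: the spectrum of the penalty.* Let $L=N-l$, and let $q_1\le\dots\le q_L$ be the positive eigenvalues of the common penalty matrix $Q$. The $l$th difference matrix is obtained by deleting $l$ rows from its circulant version. The ordered squared singular values of the latter are $\bar q_i=\{2\sin(\pi\lfloor i/2\rfloor/N)\}^{2l}$, $1\le i\le N$. Interlacing gives $\bar q_j\le q_j\le\bar q_{j+l}$.

The difference matrix is also a product of $l$ first-difference matrices, each of full row rank with smallest singular value at least $2/N$. So $q_1\ge(2/N)^{2l}$. Altogether,

$$(j/N)^{2l}\le q_j\le\{\pi(l+1)j/N\}^{2l}.$$

In particular, $q_i\le Kq_j$ whenever $i\le4j$, where $K=\{4\pi(l+1)\}^{2l}$.

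*Step 2: a scalar inequality.* Put $D(y)=\sum_j a_j$, where $a_j=y/(y+q_j)$. For $b\ge1$ we claim that

$$D(2y)\ge(1+c)D(y)\quad\text{for }0<y\le bq_L,\qquad c=\frac1{8(1+bK)}.\tag{A.9}$$

First, $D(2y)-D(y)\ge\frac12\sum_ja_j(1-a_j)$. Let $j_0$ be the number of $q_j$ below $y$. For $j>j_0$ we have $a_j\le2a_j(1-a_j)$. If $j_0\ge1$ and $j_0/2\le j\le j_0$, then

$$q_j<y\le b\,q_{\min(j_0+1,L)}\le bKq_j,$$

so $a_j(1-a_j)\ge1/\{2(1+bK)\}$. There are at least $j_0/2$ such indices, and $\sum_{j\le j_0}a_j\le j_0$. Hence $D(y)\le4(1+bK)\sum_ja_j(1-a_j)$, which proves (A.9).

*Step 3: proportional changes of $\lambda$.* Let $d_r^0$ denote $d_r$ computed with $\Sigma\otimes I_N$ in place of $G^TG$. Diagonalizing $Q$ shows that $d^0_r(\lambda)$ is the $r$th diagonal entry of $D(\Sigma_\lambda)$, where $\Sigma_\lambda$ has entries $\Sigma_{rs}/(\lambda_r\lambda_s)^{1/2}$. The quantity $d_r=L-\lambda_r\operatorname{tr}([H_\lambda^{-1}]_{rr}Q)$ is nondecreasing in $G^TG$. Therefore

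$$d_r^0(\lambda)\le d_r(\lambda)\le d^0_r(\lambda/\kappa).$$

Suppose that $\sum_rd_r(\lambda)\le(1-\varepsilon)L$. Every eigenvalue $x$ of $\Sigma_\lambda$ then satisfies $Lx/(x+q_L)\le D(x)\le(1-\varepsilon)L$, so $x\le q_L/\varepsilon$. Apply (A.9) with $y=\kappa x$ and $b=\kappa/\varepsilon$ to obtain

$$d_r(\lambda/(2\kappa))\ge d_r^0(\lambda/(2\kappa))\ge(1+c)d_r^0(\lambda/\kappa)\ge(1+c)d_r(\lambda).$$

The function $s\mapsto d_r(\lambda/s)=\operatorname{tr}\{P_r\,sC_\lambda(I+sC_\lambda)^{-1}\}$ is concave. Its derivative at $s=1$ is thus at least $c\,d_r(\lambda)/(2\kappa)$. The bound on the total degrees of freedom persists when $\lambda$ is multiplied by $s\ge1$. Integrating along this ray gives

$$d_r(s\lambda)\le s^{-c/(2\kappa)}d_r(\lambda),\qquad s\ge1.\tag{A.10}$$

*Step 4: general changes.* Interchanging $\lambda$ and $\mu$ if necessary, choose $r$ with $\mu_r=e^\ell\lambda_r$. Since $\mu\le e^\ell\lambda$, (A.2) and (A.10) give

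$$d_r(\mu)\le d_r(e^\ell\lambda)\le e^{-c\ell/(2\kappa)}d_r(\lambda).$$

As $2\kappa/c\le32K\kappa^2/\varepsilon$, the theorem holds with $C_l=32K$. ∎

### E. Proof of Theorem 4.1

The search moves along $\eta-sz$, so $q'(s)=z^T\Gamma(\eta-sz)z>0$. By (A.8) with $u=-z$, and because $d^*\in\mathcal P$, the limit of $q$ exceeds $z^Te\ge g$. Since $q(0)=0$, step (c) has a solution.

By Lemma A.1, $T_J$ is nondecreasing in $\eta_r$ for $r\in J$. At a given $\eta$, take $J=\{r\}\cup\{j:\Gamma_{jr}<0\}$. This yields the diagonal dominance

$$\Gamma_{rr}\ge\sum_{j\ne r}|\Gamma_{jr}|.$$

Consequently $\Gamma$ is a nonnegative combination of matrices $yy^T$, where $y$ is a coordinate vector or the sum or difference of two distinct coordinate vectors.

On the set $\{\pm e_1,\dots,\pm e_p\}$, the maps sending $e_r$ to $z_r$ and to $e_r-gz_r$ are both odd and nondecreasing, by the choice of the gap. Hence $(y^Te)(y^Tz)\ge g(y^Tz)^2$ for every such $y$. Also $y^Tz$ is an integer, so $\|y\|\,|y^Tz|\le\sqrt2(y^Tz)^2$. At every point of the search line, therefore,

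$$e^T\Gamma z\ge g\,z^T\Gamma z,\qquad\|\Gamma z\|\le\sqrt2\,z^T\Gamma z.$$

The new error is $e-v$, where $v=\int_0^s\Gamma(\eta-xz)z\,dx$. Thus $e^Tv\ge gq$ and $\|v\|\le\sqrt2\,q$, with $q=q(s)\in[g/4,3g/4]$. Since $g\ge\max_r|e_r|/p\ge\|e\|/p^{3/2}$,

$$\|e-v\|^2\le\|e\|^2-2q(g-q)\le\|e\|^2-\frac38g^2\le\Big(1-\frac3{8p^3}\Big)\|e\|^2.$$

Initially $\|e\|^2\le2n^2$, because $d^\varphi(\lambda)$ and $d^*$ are nonnegative with sums below $n$. After $i$ iterations,

$$\Big(\sum_r|e_r|\Big)^2\le2pn^2\exp\{-3i/(8p^3)\}.$$

This gives the iteration bound. The statements about the output follow from Theorem 3.1. ∎
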